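# Empirical Restricted Isometry and the Convergence of Gradient Descent in Preconditioned Matrix Sensing with a Random Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing the measurements of a matrix sensing problem has been observed to help local search even on operators for which no mixture has the Restricted Isometry Property (RIP). This work proves convergence guarantees that cover such operators. The operator is fixed, and the ground truth is an $n\times n$ positive semidefinite matrix of rank $r$ with uniformly random eigenvectors. We replace RIP by an isometry test on the tangent space at a random low-rank matrix, together with a bias condition. If the two defects and $r/n$ are below an inverse power of $\log n$, then unregularized gradient descent recovers the ground truth exactly with high probability. For equal nonzero eigenvalues, which includes rank one, this holds from a small random initialization. For arbitrary eigenvalues it holds from spectral initialization, with polynomial dependence on the condition number. We verify the conditions after orthonormalizing the measurements on any nearly regular graph whose normalized nontrivial eigenvalues are inverse polylogarithmic. Entrywise measurements need average degree $r\,\mathrm{polylog}(n)$, which is optimal up to logarithms. Squared differences along edges, a model of power flow measurements, need average degree $r^2\,\mathrm{polylog}(n)$.

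## 1 Introduction

Matrix sensing asks for a positive semidefinite matrix $M^*\in\mathbb R^{n\times n}$ of rank $r$, given $b=\mathcal A(M^*)=(\langle A_i,M^*\rangle)_{i=1}^m$ for symmetric matrices $A_1,\dots,A_m$. At large scale one factorizes the unknown (Burer & Monteiro, 2003) and solves

$$\min_{X\in\mathbb R^{n\times r}}\ \tfrac14\|\mathcal A(XX^\top)-b\|^2 \tag{1}$$

by gradient descent (GD) with a step size $h$:

$$X_{t+1}=X_t-h\,\mathcal A^*\mathcal A(X_tX_t^\top-M^*)X_t. \tag{2}$$

The standard hypothesis on a general operator is the following.

**Definition 1.1** (RIP (Recht et al., 2010)). The constant $\delta_s$ is the least $\delta$ such that $\big|\|\mathcal A(M)\|^2-\|M\|_F^2\big|\le\delta\|M\|_F^2$ for all symmetric $M$ of rank at most $s$.

Problem (1) has no spurious local minima when $\delta_{2r}<1/2$ (Zhang et al., 2021). For RIP constants of order $r^{-1/2}$, the trajectory of GD from a small initialization is also understood (Li et al., 2018; Stöger & Soltanolkotabi, 2021).

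Chen & Lavaei (2024) considered applications whose measurements cannot be redesigned. They proposed mixing the available measurements so that the sensing matrices become orthonormal. In their experiments, this lowered an empirical RIP constant computed on random test matrices and improved local search on power networks. The true RIP constant cannot explain the improvement, since an incomplete network has $\delta_2\ge1$ under every mixing. This raises the question of whether an isometry test on random matrices can guarantee that local search succeeds.

The guarantees for GD without RIP that we know of rely on randomly drawn measurements. Chen et al. (2019) treated Gaussian phase retrieval from a random initialization. For matrix completion from spectral initialization, the sample sizes of Ma et al. (2020) and Chen et al. (2020) grow as $r^3$ and $r^2$. Small initializations were treated by Kim & Chung (2023) for rank one, and by Ma & Fattahi (2024) with a higher power of $r$. Linear dependence on $r$ is known for Gaussian sensing matrices with spectral initialization (Stöger & Zhu, 2025; Li & Huang, 2026). These results allow a fixed ground truth, but they do not apply to a prescribed operator.

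McRae (2026) proved a deterministic landscape theorem that needs upper isometry only on a tangent space. It still needs a global lower isometry, which fails for matrix completion. Convex completion on fixed graphs has been studied under additional incoherence conditions (Bhojanapalli & Jain, 2014; Burnwal & Vidyasagar, 2020).

We fix the operator and draw the eigenvectors of $M^*$ at random. This viewpoint is familiar from sparse recovery (Tropp, 2008) and from message passing with nearly deterministic matrices (Dudeja et al., 2023). Our main result passes from a local condition to global convergence. Subject to a bias condition, near-isometry on a typical tangent space implies that GD finds a typical ground truth. The initialization is small and random when the nonzero eigenvalues are equal, and spectral in general. In this model, we obtain a sample size linear in $r$, up to logarithms, for unregularized matrix completion. To our knowledge, this is new even for randomly chosen entries.

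Section 2 presents a motivating network example. Section 3 states the convergence theorems, and Section 4 shows how mixing supplies their hypotheses. The proofs are in the appendices.

**Definitions and Notations** For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. For a linear map on matrices, $\|\cdot\|$ is the norm induced by $\|\cdot\|_F$. We write $\operatorname{sym}M=(M+M^\top)/2$, use $\circ$ for the entrywise product, and set $\operatorname{dist}(X,Y)=\min_O\|X-YO\|_F$ over orthogonal $O$. The letters $C,c$ and the symbol $O(\cdot)$ refer to absolute constants, and $n\ge3$. Three maps on $\mathbb R^{n\times n}$ are attached to $\mathcal A$:

$$\mathcal E(B)=\mathcal A^*\mathcal A(B)-\operatorname{sym}B,\qquad \Phi(B)=\sum_iA_iBA_i,\qquad \Psi(B)=\frac{2\Phi(B)-\operatorname{tr}(B)I-B^\top}{n}.$$

Both $\mathcal E$ and $\Psi$ vanish when $\mathcal A$ is an exact isometry on symmetric matrices.

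## 2 Illustrative Example

In the network experiment of Chen & Lavaei (2024), the voltage vector $x\in\mathbb R^n$ is standard Gaussian. A line $(i,j)$ with reactance $z_{ij}$ supplies

$$b_{ij}=\frac{(x_i-x_j)^2}{z_{ij}}=\langle A_{ij},xx^\top\rangle,\qquad A_{ij}=\frac{(e_i-e_j)(e_i-e_j)^\top}{z_{ij}}. \tag{3}$$

A common shift of the voltages is invisible, so we work on $\mathbf 1^\perp$. Three observations point to the appropriate notion of isometry.

- Testing all low-rank matrices asks too much. If $i$ and $j$ are not adjacent, the compression of $e_ie_j^\top+e_je_i^\top$ to $\mathbf 1^\perp$ is annihilated by every mixture of the measurements.
- Testing only the norms of random low-rank matrices asks too little. Entrywise measurements on two disjoint cliques of equal size pass that test, yet they cannot determine the relative sign of the two halves of $x$.
- An intermediate test uses $\operatorname{sym}(xv^\top)$ with $x$ random and $v$ arbitrary. For (3) with unit reactances and large degree $d$, the choice $v=e_i$ gives the squared norm $\sum_{j\sim i}(x_i-x_j)^2\approx d(1+x_i^2)$. This varies from node to node, so the raw operator fails the test.

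On a good expander, the orthonormalized operator passes the intermediate test for all values of the reactances. GD from a small random initialization then recovers $x$ up to sign and shift (Corollary 4.3).

## 3 Empirical Isometry and Local Search

**Definition 3.1** (Tangent RIP). Let $g\in\mathbb R^{n\times s}$ have independent $\mathcal N(0,1/n)$ entries. Define

$$\hat\delta_s=\Big(\mathbf E\sup_{\|H\|_F\le1}\big|\|\mathcal A(gH^\top)\|^2-\|\operatorname{sym}(gH^\top)\|_F^2\big|^2\Big)^{1/2}.$$

This is an averaged form of the tangent-space condition of Candès & Recht (2009). For each sample $g$, the supremum is the spectral norm of an $ns\times ns$ matrix.

**Definition 3.2** (Bias). Let $\mathfrak G$ be the group of orthogonal matrices $O$ such that $\|\mathcal A(OMO^\top)\|=\|\mathcal A(M)\|$ for all $M$. Define

$$\beta_r=\frac rn\sup\big\{\|\mathcal E(B)\|:\ B=B^\top,\ \|B\|\le1,\ BO=OB\text{ for all }O\in\mathfrak G\big\}.$$

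The bias measures the response of $\mathcal E$ to the expectation of a random rank-$r$ matrix. No symmetry is required, but symmetries shrink the set in the supremum.

From now on, $M^*=U\Lambda U^\top$ and $X^*=U\Lambda^{1/2}$. Here $U$ is uniformly distributed among $n\times r$ matrices with orthonormal columns, and $\Lambda$ is a fixed diagonal matrix with entries in $[1/\kappa,1]$. The step size satisfies $0<h\le1/4$. Other scales of $M^*$ reduce to this one by rescaling $X$ and $h$.

**Theorem 3.3** (Spectral initialization). *There is an absolute constant $C$ with the following property. Let $X_0X_0^\top$ be the truncation of $\mathcal A^*(b)$ to its $r$ largest eigenvalues, with negative ones replaced by zero. Put $L=h^{-1}\kappa\log n$, and suppose that*

$$\hat\delta_{2r}+\beta_r+r/n\le L^{-C}. \tag{4}$$

*Then, with probability at least $1-n^{-10}$, the iterates (2) satisfy*

$$\operatorname{dist}(X_t,X^*)\le n^{-10}\Big(1-\frac h{8\kappa}\Big)^{t-CL}\qquad\text{for all }t\ge CL. \tag{5}$$

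The proof is in Appendix C.

**Theorem 3.4** (Random initialization). *There is an absolute constant $C$ with the following property. Suppose that $\Lambda=I$, and take $\kappa=1$. Let $X_0=\alpha Z$, where $Z$ is standard Gaussian and independent of $U$, and $0<\alpha\le n^{-C}$. If (4) holds with $L=h^{-1}\log(1/\alpha)$, then (5) holds with probability at least $1-n^{-10}$.*

The proof is in Appendix D.

*Remark* 3.5. For constant $h$ and $\kappa$, and $\alpha=n^{-C}$, condition (4) asks for inverse polylogarithmic defects. Directly from the definition, $\hat\delta_{2r}\le C\delta_{4r}$. Splitting $B$ into pieces of rank $r$ gives $\beta_r\le2\sqrt r\,\delta_{r+1}$. Thus, up to logarithms, (4) is weaker than the usual RIP requirement of order $r^{-1/2}$. It can also hold when $\delta_2\ge1$.

*Remark* 3.6. The proofs regard each iterate as a function of the Gaussian matrix that generates $U$. If this function has a bounded derivative, then the iterate behaves like a random test matrix. That property in turn bounds the derivative of the next iterate. The expected derivative needs separate treatment, because it feeds back into the iteration with a coefficient that is not small. A sign symmetry and the positivity of $\Phi$ show that this feedback is nonexpansive.

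## 4 Preconditioning of the Sensing Operator

### 4.1 Orthonormal Sensing Matrices

Discard linearly dependent measurements. Following Chen & Lavaei (2024), replace the remaining $m$ sensing matrices by an orthonormal basis of their span, and transform $b$ accordingly. We multiply the result by $\sqrt{n(n+1)/(2m)}$ and call it the *whitened* operator.

**Theorem 4.1.** *Let $\mathcal A$ be whitened, and put $\gamma=\|\Psi(I)\|+\|\Psi\|$. If $\gamma\le1$, $2r\le n$ and $m\ge nr$, then*

$$\gamma/4\le\hat\delta_{2r}\le C\log n\,\big(\gamma+\sqrt{nr/m}\big).$$

*If also $\|\mathcal A(uu^\top)\|^2\le\mu$ for all unit vectors $u$, then $\beta_r\le r/n+r\sqrt{\mu n/m}$.*

The proof is in Appendix E. After whitening, the tangent RIP can therefore be certified by two eigenvalue computations.

### 4.2 Removing the Bias

For spectral initialization, a slight further mixing makes the bias condition unnecessary.

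**Theorem 4.2.** *Let $L=h^{-1}\kappa\log n$, and suppose only that $\hat\delta_{2r}+r/n\le L^{-C}$, for a sufficiently large absolute constant $C$. There is $P\in\mathbb R^{m\times m}$ with $P^\top P\preceq I$ and $\operatorname{tr}(I-P^\top P)\le CL^2$ such that the conclusion of Theorem 3.3 holds for $P\mathcal A$. The matrix $P$ depends on $\mathcal A$, $\Lambda$ and $h$, but not on $U$.*

The proof is in Appendix F. It uses a fixed-point theorem and gives no efficient construction of $P$. The applications below need whitening alone.

### 4.3 Structured Measurements

Call a simple graph a *$(d,\lambda)$-expander* if its average degree is $d$, all its degrees lie in $[(1-\lambda)d,(1+\lambda)d]$, and its adjacency matrix $\mathsf W$ satisfies $\|\mathsf W/d-\mathbf 1\mathbf 1^\top/n\|\le\lambda$. In the next two statements, $L$, $\Lambda$ and the initialization are as in the theorem being applied, and $C$ is a sufficiently large absolute constant.

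**Corollary 4.3.** *On any $(d,\lambda)$-expander, the conclusions of Theorems 3.3 and 3.4 hold for the whitened operator in each of the following cases.*

*(a) The measurements are the entries $M^*_{ij}$ on the edges, and $\lambda+r/d\le L^{-C}$.*

*(b) The sensing matrices are those in (3), with arbitrary nonzero reactances, the problem is posed on $\mathbf 1^\perp$, and $\lambda+r^2/d\le L^{-C}$.*

An Erdős–Rényi graph with $d\gg\log n$ has $\lambda=O(\sqrt{\log n/d})$ with high probability. Part (b) thus covers, for large $n$, the network model of Section 2.

For $n$ a power of two, the real Pauli matrices are the tensor products of $I_2$, $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$.

**Corollary 4.4.** *Take $m$ distinct symmetric real Pauli matrices other than $I$. Suppose that every real Pauli matrix other than $I$ commutes with a fraction of them in $[(1-\lambda)/2,(1+\lambda)/2]$. If $\lambda+nr/m\le L^{-C}$, then the conclusions of Theorems 3.3 and 3.4 hold for the whitened operator.*

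Both corollaries are proved in Appendix G.

## 5 Conclusion

For a ground truth with uniformly random eigenvectors, small tangent RIP and small bias suffice for GD to converge. Orthonormalizing the measurements yields these properties on structured operators that fail RIP under every mixing.

The theorems concern trajectories and do not assert that spurious local minima are absent. They are noiseless, their logarithmic exponents are large, and the graph conditions exclude physical grids of bounded degree. Random initialization with unequal eigenvalues remains open.

## A Probabilistic Lemmas

Let $g,g',g''\in\mathbb R^{n\times r}$ be independent, with independent $\mathcal N(0,1/n)$ entries. Write $\hat\delta=\hat\delta_{2r}$ and $\|Y\|_{L^q}=(\mathbf E\|Y\|^q)^{1/q}$. The derivative $\nabla F$ of a Lipschitz map exists almost everywhere. We use four standard facts.

**(F1)** For a Lipschitz map $F$ and a convex function $\psi$, one has $\mathbf E\psi(F(g)-\mathbf EF)\le\mathbf E\psi(\frac\pi2\nabla F(g)g')$. This also holds for polynomial $F$ (Pisier, 1986, Theorem 2.2).

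**(F2)** If $R$ is a linear map with $\|R\|\le\ell$, then $\mathbf E\psi(Rg)\le\mathbf E\psi(\ell g)$ for convex $\psi$. Indeed, $\ell g$ is distributed as $Rg$ plus an independent centered Gaussian.

**(F3)** Let $M_j$ be matrices with dimensions at most $n^6$, and let $\xi_j$ be independent standard Gaussians. Let $v$ be the larger of the norms of the block row and the block column formed by the $M_j$. Then $v\le\|\sum\xi_jM_j\|_{L^2}$, and $\|\sum\xi_jM_j\|_{L^q}\le C\sqrt q\,v$ for $q\ge\log n$ (Lust-Piquard & Pisier, 1991).

**(F4)** For Lipschitz $F$, one has $\mathbf E\nabla F=n\,\mathbf E[\operatorname{vec}F\,(\operatorname{vec}g)^\top]$ and $n\|\operatorname{Cov}(\operatorname{vec}F)\|\le\mathbf E\|\nabla F\|^2$. Also, the singular values of $g$ are within $\sqrt{r/n}+u$ of $1$ with probability at least $1-2e^{-nu^2/2}$ (Davidson & Szarek, 2001).

For $a,b\in\mathbb R^{n\times r}$, define an operator on $\mathbb R^{n\times r}$ by

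$$\mathcal G(a,b)H=\mathcal E(aH^\top)\,b.$$

The supremum in Definition 3.1 is $\|\mathcal G(g,g)\|$, with $s$ columns in place of $r$. For $r\times r$ matrices $N,N'$, we have $\|\mathcal G(aN,bN')\|\le\|N\|\|N'\|\|\mathcal G(a,b)\|$.

Consider the four-linear form $\mathsf F(x_1,x_2,x_3,x_4)=\langle\mathcal E(x_1x_2^\top),x_3x_4^\top\rangle$ on $\mathbb R^{n\times r}$. Splitting its four slots into two nonempty groups turns it into a matrix, called a flattening. Let $n\sigma$ be the largest spectral norm of the seven flattenings.

**Lemma A.1.** *We have $\sigma\le\hat\delta$. For $q\ge\log n$, both $\|\mathcal G(g,g')\|_{L^q}$ and $\|\mathcal E(gg'^\top)\|_{L^q}$ are at most $Cq\sigma$.*

*Proof.* We iterate (F3), as in Haagerup & Pisier (1993) and Bandeira et al. (2025). Insert $g,g'$ in two slots of $\mathsf F$, and regard the other two as matrix indices. Apply (F3) first in $g$, and then in $g'$ to the resulting block row and block column. This bounds the $L^q$ norm by $Cq/n$ times the largest of the four flattenings that separate the two matrix indices. It bounds the $L^2$ norm from below by $1/n$ times the same quantity. The two upper bounds follow.

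The operator $\mathcal G(g,g')$ is a block of $\mathcal G([g,g'],[g,g'])$, so its $L^2$ norm is at most $\hat\delta$. Hence the flattenings $2|134$, $4|123$, $12|34$ and $23|14$ have norm at most $n\hat\delta$. The symmetries $1\leftrightarrow2$ and $3\leftrightarrow4$ of $\mathsf F$ give the other three. $\square$

A subscript $j$ on an $n\times r$ matrix denotes its $j$-th column. Define the transposition-invariant norm

$$\nu(B)=\min_{u\in\mathbb R}\|B-uI\|+|\operatorname{tr}B|/n.$$

It satisfies $\frac12\|B\|\le\nu(B)\le2\|B\|$.

**Lemma A.2.** *If $\mathbf E\,b_ja_k^\top=0$ for $j\ne k$, then $2\mathbf E\,\mathcal G(a,b)$ is block diagonal and acts on column $j$ as $\Psi(n\mathbf E\,b_ja_j^\top)$. If $\hat\delta\le1/10$, then $\|\Psi(I)\|\le2\hat\delta$, both $\|\mathcal A\|^2$ and $\|\mathcal E\|$ are at most $n^2$, and*

$$\|\Psi(B)\|\le3\|B\|,\qquad \nu(\Psi(B))\le\nu(B)+C(\hat\delta+1/n)\|B\|.$$

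*Proof.* The first claim follows from

$$\mathcal G(a,b)H=\sum_i\langle A_ia,H\rangle A_ib-\tfrac12(aH^\top b+Ha^\top b).$$

Taking $a=b=g$ gives $\|\Psi(I)\|\le2\hat\delta$, so $\frac2n\|\Phi(I)\|\le1+\frac1n+2\hat\delta$. Hence $\|\mathcal A\|^2\le\operatorname{tr}\Phi(I)\le n^2$, which also bounds $\|\mathcal E\|$. Cauchy–Schwarz gives $\|\Phi(B)\|\le\|\Phi(I)\|\|B\|$, and thus $\|\Psi(B)\|\le3\|B\|$.

Let $u$ attain the minimum in $\nu(B)$, so that $|u|\le2\|B\|$. Modulo multiples of $I$, the matrix $\Psi(B)$ equals $\frac2n\Phi(B-uI)-\frac1n(B-uI)^\top+u\Psi(I)$. This has norm at most $\|B-uI\|+C(\hat\delta+1/n)\|B\|$. Finally, $\Psi$ is self-adjoint, so $|\operatorname{tr}\Psi(B)|/n\le\|\Psi(I)\|\|B\|$. $\square$

**Lemma A.3.** *Let $a,b:\mathbb R^{n\times r}\to\mathbb R^{n\times r}$ be odd, $\Gamma$-Lipschitz and bounded by $\Gamma$ in Frobenius norm, where $\Gamma\ge n^2$. Suppose that $\|\nabla a(g)\|,\|\nabla b(g)\|\le3$ outside an event of probability $p$. Assume that $\hat\delta\le1/10$, $q\ge\log n$ and $\epsilon\ge\max(q\hat\delta,1/\Gamma)$. If $Q(a,b)$ is $\mathcal G(a,b)$ or $\mathcal E(ab^\top)$, then*

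$$\mathbf P\big(\|Q(a,b)-\mathbf EQ(a,b)\|>C\epsilon\big)\le C\Gamma^5(p+e^{-q}).$$

*Proof.* Let $\psi(Y)=(\|Y\|-s)_+$. By (F1) and convexity,

$$\mathbf E\psi(Q-\mathbf EQ)\le\tfrac12\mathbf E\psi\big(\pi Q(\nabla a\,g',b)\big)+\tfrac12\mathbf E\psi\big(\pi Q(a,\nabla b\,g')\big).$$

Consider the first expectation; the second is analogous. The exceptional event contributes at most $C\Gamma^4p$. On its complement, apply (F2) conditionally on $g$ and drop the indicator. This gives the bound $\mathbf E\psi(3\pi Q(g',b(g)))$.

Since $\mathbf Eb=0$, we may now apply (F1) conditionally on $g'$, and then (F2) as before. The result is at most $\mathbf E\psi(\frac92\pi^2Q(g',g''))+C\Gamma^4p$. By Lemma A.1, the last expectation is at most $C\epsilon e^{-q}$ when $s$ is a large enough multiple of $\epsilon$. Markov's inequality at level $2s$ finishes the proof. $\square$

## B An Auxiliary Iteration

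Condition (4) forces $n$ to exceed any fixed absolute constant, which we assume in Appendices B–D.

Let $\operatorname{pol}$ and $\operatorname{clip}$ replace each singular value $s$ by $\min(2s,1)$ and $\min(s,2)$, respectively. In Frobenius norm these maps are $2$-Lipschitz and $1$-Lipschitz. Put $U=\operatorname{pol}(g)$ and $M^*=U\Lambda U^\top$. When $\sigma_{\min}(g)>1/2$, the matrix $U$ equals the polar factor of $g$, which is uniformly distributed. It therefore suffices to prove the theorems for this $U$, on events where $\sigma_{\min}(g)>1/2$.

Let $S_t,S_t'$ be deterministic diagonal matrices between $0$ and $\Lambda$. Assume that **either $\Lambda=I$, or $S_t=\Lambda$ for all $t$**. With $D_t=I+h(\Lambda-S_t)$, define

$$\Delta_t=\mathcal E(M^*-V_tS_t'V_t^\top),\qquad V_{t+1}=\operatorname{clip}\Big(\big[V_t+h(M^*-V_tS_tV_t^\top+\Delta_t)V_t\big]D_t^{-1}\Big). \tag{6}$$

Write $K_t=V_t-U$. If $U^\top U=I$ and clipping is inactive, expanding (6) gives

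$$K_{t+1}=\mathcal L_tK_t+h(R_t+\Delta_tV_t)D_t^{-1}, \tag{7}$$

where $R_t$ collects the terms of degree two and three in $K_t$, and

$$\mathcal L_tK=\big[K(I-hS_t)+hU(\Lambda-S_t)U^\top K-hUS_tK^\top U\big]D_t^{-1}.$$

**Lemma B.1.** *If $U^\top U=I$, a product of at most $T$ consecutive maps $\mathcal L_t$ enlarges the spectral norm and the Frobenius norm by at most a factor $CT$.*

*Proof.* Write $K=UN+K_\perp$ with $U^\top K_\perp=0$. The part $K_\perp$ is multiplied on the right by the contraction $(I-hS_t)D_t^{-1}$.

If $S_t=\Lambda$, then $N_+=N-hH$, where $H=N\Lambda+\Lambda N^\top$. Moreover, $H_+=\frac12[(I-2h\Lambda)H+H(I-2h\Lambda)]$, so neither norm of $H$ increases.

If $\Lambda=I$, then $N_+=N-hS_tHD_t^{-1}$, where $H=N+N^\top$. Put $\Theta=hS_t/(1+h)\preceq I/5$ and $F=(I-\Theta)^{-1}$. Then

$$H_+=H-\Theta HF-FH\Theta=(I-\Theta)H(I-\Theta)-\Theta(H+HF+FH)\Theta.$$

The first expression multiplies each entry of $H$ by a number in $[1/2,1]$. In the second, $\|H+HF+FH\|\le4\|H\|$. Cauchy–Schwarz therefore gives $\|H_+\|\le\|(I-\Theta)^2+4\Theta^2\|\,\|H\|\le\|H\|$.

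In both cases and both norms, each increment of $N$ is at most $2h$ times the initial norm of $N$. $\square$

Call $V(g)$ *equivariant* if $V(OgJ)=OV(g)J$ for every $O\in\mathfrak G$ and every diagonal sign matrix $J$. The map $U$ is equivariant, and (6) preserves equivariance. Equivariant maps are odd, and any two of them satisfy $\mathbf E\,b_ja_k^\top=0$ for $j\ne k$.

**Proposition B.2.** *There is an absolute constant $C_0$ with the following property. Let $T\ge\log n$, $q\ge C_0T^3$, and*

$$q\hat\delta+\beta_r+\sqrt{(r+q)/n}\le\epsilon\le T^{-8}/C_0.$$

*Let $V_0$ be equivariant and $n^{5T}$-Lipschitz, with $\|V_0\|\le2$. Suppose that $\|K_0\|,\|\nabla K_0\|\le\epsilon$ with probability at least $1-e^{-q}$. Then, with probability at least $1-e^{-q/2}$, we have $\sigma_{\min}(g)>1/2$, and for all $t\le T$ clipping is inactive and*

$$\|K_t\|,\ \|\nabla K_t\|,\ \|\Delta_t\|,\ \|\mathcal G(U,V_t)\|,\ \|\mathcal G(V_t,V_t)\|\le C_0T^5\epsilon.$$

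*The term $\beta_r$ can be omitted if $\mathcal A(\mathbf E[M^*-V_tS_t'V_t^\top])=0$ for all $t\le T$.*

*Proof.* Set

$$\epsilon_1=C_1T^2\epsilon,\qquad \epsilon_2=C_2T^3\epsilon,\qquad \epsilon_3=C_3T^5\epsilon.$$

The constants $C_1,C_2,C_3,C_0$ are chosen large in this order, and implied constants do not depend on them. We may assume that $\epsilon_1^2\le\epsilon$, $\epsilon_3^2\le\epsilon_1$ and $\epsilon_3\le1/2$.

By (F4) and equivariance, $\mathbf E\nabla K_t$ is block diagonal, with blocks $\Xi_{t,j}=n\mathbf E[(K_t)_jg_j^\top]$. For $t\le T+1$, we prove inductively that $\|\Xi_{t,j}\|\le\epsilon_2$. At the same time, we construct decreasing events $\Omega_t$ with $\mathbf P(\Omega_t^c)\le n^{60T(t+1)}e^{-q}$ on which

$$\sigma_{\min}(g)>1/2,\qquad \|K_t\|\le\epsilon_1,\qquad \|\nabla K_t\|\le\epsilon_3.$$

These failure probabilities are at most $e^{-q/2}$. Since $\|\mathcal E\|\le n^2$ and $\|V_t\|\le2$, each step multiplies the global Lipschitz bound by at most $n^4$. All $V_t$ are thus $\Gamma$-Lipschitz with $\Gamma=n^{10T}$. Consequently, the complement of $\Omega_t$ contributes at most $\epsilon^2$ to each expectation below.

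The case $t=0$ follows from the hypotheses and (F4). Assume the claims up to time $t$. We omit the index $t$ where convenient.

*Step 1: isometry at the current iterate.* Apply Lemma A.3 to $\mathcal E(U\Lambda U^\top)$, $\mathcal E(VS'V^\top)$, $\mathcal G(U,V)$ and $\mathcal G(V,V)$. Let $\Omega_{t+1}\subset\Omega_t$ be the event on which all four are within $C\epsilon$ of their means. It has the required probability.

The matrix $\mathbf E[M^*-VS'V^\top]$ commutes with $\mathfrak G$. By (F4), it is a sum of $r$ matrices of norm $O(1/n)$. Hence $\|\mathbf E\Delta\|\le C\beta_r$. Under the alternative hypothesis, $\|\mathbf E\Delta\|\le Cr/n$ instead. In either case,

$$\|\Delta\|\le C\epsilon\quad\text{on }\Omega_{t+1}. \tag{8}$$

By rotational invariance, $n\mathbf EU_jU_j^\top$ is a multiple of $I$ of norm at most $1$. Similarly,

$$n\mathbf E(U_j-g_j)(U_j-g_j)^\top=\mathbf E\|U_j-g_j\|^2\,I\preceq C\epsilon^2I.$$

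Also, $\|n\mathbf EK_jK_j^\top\|\le2\epsilon_3^2$ by (F4). Cauchy–Schwarz then gives $n\mathbf EK_jU_j^\top=\Xi_j+O(\epsilon)$. By Lemma A.2, on $\Omega_{t+1}$,

$$2\mathcal G(U,V)=\bigoplus_j\Psi(\Xi_j)+O(\epsilon_1),\qquad 2\mathcal G(V,V)=\bigoplus_j\Psi(\Xi_j+\Xi_j^\top)+O(\epsilon_1). \tag{9}$$

*Step 2: size of the next iterate.* By (8), the forcing terms in (7) have spectral norm $O(\epsilon_1^2+\epsilon)=O(\epsilon)$ up to time $t$. Lemma B.1 gives $\|K_{t+1}\|\le CT^2\epsilon\le\epsilon_1$ before clipping. Thus clipping is inactive in a neighborhood of $g$, and (7) can be differentiated.

*Step 3: its derivative.* Let a dot denote differentiation in a direction of unit Frobenius norm. The term $(\dot{\mathcal L}_t)K$ and the derivative of $R_t$ are $O(\epsilon_1)$ in Frobenius norm. The derivative of $\Delta V$ is

$$\Delta\dot V+2\mathcal G(U,V)[\dot U\Lambda]-2\mathcal G(V,V)[\dot VS'].$$

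Use (8), (9), $\dot V=\dot U+O(\epsilon_3)$ and $\epsilon_2\epsilon_3\le\epsilon_1$. Writing $\lambda_j,s_j,s_j',d_j$ for the diagonal entries of $\Lambda,S,S',D$, we obtain

$$\nabla K_{t+1}=\mathcal L_t\nabla K_t+\Big(\bigoplus_j\frac h{d_j}\big[(\lambda_j-s_j')\Psi(\Xi_j)-s_j'\Psi(\Xi_j^\top)\big]\Big)\nabla U+O(\epsilon_1). \tag{10}$$

The forcing here is $O(\epsilon_2)$. Lemma B.1 gives $\|\nabla K_{t+1}\|\le CT^2\epsilon_2\le\epsilon_3$.

*Step 4: the expected derivative.* Take expectations in (10). By (F4) and the bound on $U_j-g_j$, we have $\mathbf E\nabla U=\mathrm{Id}+O(\epsilon)$.

The last two terms in the definition of $\mathcal L_t$ contribute a map $w\mapsto U\mathcal R(w)$, where $\mathcal R$ is a random linear map of norm $O(\epsilon_3)$. For fixed $H,w$ of unit Frobenius norm,

$$|\mathbf E\langle H,U\mathcal R(w)\rangle|\le C\epsilon_3\big(\mathbf E\|U^\top H\|_F^2\big)^{1/2}\le C\sqrt{r/n}\le C\epsilon.$$

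Therefore

$$\Xi_{t+1,j}=\frac{(1-hs_j)\,\Xi_j+h(\lambda_j-s_j')\Psi(\Xi_j)-hs_j'\Psi(\Xi_j^\top)}{d_j}+O(\epsilon_1).$$

The absolute values of the three coefficients in the numerator sum to exactly $d_j$. Lemma A.2 thus gives $\nu(\Xi_{t+1,j})\le\nu(\Xi_{t,j})+C\epsilon_1$. Summing over time yields $\|\Xi_{t+1,j}\|\le CT\epsilon_1\le\epsilon_2$.

This closes the induction. The remaining bounds follow from (8) and (9). $\square$

## C Proof of Theorem 3.3

**Lemma C.1.** *Let the squared singular values of $X^\circ\in\mathbb R^{n\times r}$ lie in $[1/(2\kappa),2]$. Put $E=XX^\top-X^\circ X^{\circ\top}$ and $X_+=X-hEX+hR$. Suppose that $\|E\|\le\rho$ and $\|R\|_F\le\rho\operatorname{dist}(X,X^\circ)$, where $\rho\le c\kappa^{-3}$. Then*

$$\operatorname{dist}(X_+,X^\circ)\le\Big(1-\frac h{8\kappa}\Big)\operatorname{dist}(X,X^\circ).$$

*Proof.* Rotate $X^\circ$ optimally, so that $X^{\circ\top}X$ is symmetric and positive semidefinite. Put $H=X-X^\circ$. The squares of $X^{\circ\top}X$ and $X^{\circ\top}X^\circ$ differ by at most $2\rho$ in norm, so $\|X^{\circ\top}H\|\le\sqrt{2\rho}$. The part of $H$ orthogonal to the range of $X^\circ$ has norm at most $\sqrt\rho$. Hence $\|H\|\le3\sqrt{\kappa\rho}$.

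In Frobenius norm, $EX=\mathcal MH+O(\|H\|\|H\|_F)$, where $\mathcal MH=(HX^{\circ\top}+X^\circ H^\top)X^\circ$. The map $\mathcal M$ is self-adjoint with spectrum in $[0,4]$. Since $X^{\circ\top}H$ is symmetric,

$$\langle H,\mathcal MH\rangle=\|HX^{\circ\top}\|_F^2+\|X^{\circ\top}H\|_F^2\ge\|H\|_F^2/(2\kappa).$$

As $h\le1/4$, this gives $\|H-h\mathcal MH\|_F\le(1-h/(4\kappa))\|H\|_F$. The remaining terms are at most $Ch\sqrt{\kappa\rho}\,\|H\|_F\le h\|H\|_F/(8\kappa)$. $\square$

For the iteration (2), take $X^\circ=X^*$. Since $E=XH^\top+HX^{\circ\top}$, the remainder is $R=-(\mathcal G(X,X)+\mathcal G(X^\circ,X))H$. Thus (2) contracts whenever

$$\|XX^\top-M^*\|+\|\mathcal G(X,X)\|+\|\mathcal G(U,X)\|\le c\kappa^{-3}. \tag{11}$$

Moreover, $\|\mathcal G(a,b)\|\le n^2\|a\|\|b\|$. If $\|\mathcal G(U,U)\|\le c\kappa^{-3}/4$, then (11) holds throughout the region $\operatorname{dist}(X,X^*)\le n^{-10}$. For both theorems, it therefore suffices to enter this region within $CL$ steps.

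*Proof of Theorem 3.3.* Set $T_2=\lceil100L\rceil$, $T_1=\lceil8L(4T_2+12)\rceil$ and $T=T_1+T_2$. Run (6) from $V_0=U$ with $S_t=\Lambda$. Take $S_t'=0$ for $t<T_1$, and $S_t'=\Lambda$ afterwards. Apply Proposition B.2 with $q=C_0T^3$. By (4), its final bound $\rho$ can be made smaller than any prescribed constant times $\kappa^{-3}$. Work on the resulting event, and put $\tilde X_t=V_t\Lambda^{1/2}$.

For $t<T_1$, with $\hat M=\mathcal A^*(b)=M^*+\Delta_0$, we have

$$\tilde X_{t+1}=\tilde X_t+h(\hat M-\tilde X_t\tilde X_t^\top)\tilde X_t.$$

The matrix $\hat M-X_0X_0^\top$ has norm at most $\rho$ and annihilates $X_0$. Also, $\|\tilde X_t\tilde X_t^\top-X_0X_0^\top\|\le C\rho$. Lemma C.1 with $X^\circ=X_0$ gives

$$\operatorname{dist}(\tilde X_{T_1},X_0)\le3\sqrt n\,e^{-hT_1/(8\kappa)}. \tag{12}$$

The right side is at most $n^{-4T_2-11}$.

From time $T_1$ onward, $\tilde X_t$ follows (2) and satisfies (11). Hence $\operatorname{dist}(\tilde X_T,X^*)\le n^{-11}$. The map (2) commutes with right rotations and is $n^4$-Lipschitz on $\{\|X\|\le3\}$. It follows that $\operatorname{dist}(X_{T_2},\tilde X_T)\le n^{-11}$, so $X_{T_2}$ lies in the required region. $\square$

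## D Proof of Theorem 3.4

*Proof.* As in Stöger & Soltanolkotabi (2021), the early iterations act as a power method for $\hat M=\mathcal A^*(b)$. Let $T=\lceil C'L\rceil$ for a sufficiently large absolute constant $C'$.

*Step 1: a basis of the leading eigenspace.* Run (6) for $T$ steps from $U$, with $S_t=I$ and $S_t'=0$. Apply Proposition B.2 with $q=2C_0T^3$, and denote its final bound by $\rho_0$. Put $\hat V=\operatorname{pol}(V_T)$. This map is equivariant and $n^{5T}$-Lipschitz. Since $\Lambda=I$, it also satisfies $\hat V(gO)=\hat V(g)O$ for every $r\times r$ orthogonal $O$.

Near matrices with orthonormal columns, $\operatorname{pol}(V)=V(V^\top V)^{-1/2}$. The binomial series gives $\|\operatorname{pol}(U+K)-U\|\le C\|K\|$ and $\|\nabla\operatorname{pol}(U+K)-\nabla\operatorname{pol}(U)\|\le C\|K\|$. On the event of the proposition, $\hat V$ therefore has orthonormal columns and

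$$\|\hat V-U\|,\ \|\nabla(\hat V-U)\|\le C\rho_0.$$

Let $\hat\Pi$ project onto the top $r$ eigenvectors of $\hat M$. The argument for (12), with $T$ in place of $T_1$, shows that $\|\hat\Pi(I-\hat V\hat V^\top)\|\le\alpha^3$.

*Step 2: conditioning on the initial overlap.* The overlap $\hat V^\top Z$ is a standard Gaussian $r\times r$ matrix independent of $g$. For this statement only, replace $\hat V$ by a fixed orthonormal frame whenever its columns are not orthonormal.

Write a singular value decomposition of the overlap as $O_1\Sigma O_2^\top$. Replace $g$ by $gO_1$ and $Z$ by $ZO_2$. This leaves $M^*$ unchanged and only rotates the GD trajectory. The new $g$ is Gaussian and independent of $\Sigma$, and the new overlap is $\Sigma$. Hence we may treat $\Sigma$ as deterministic in Proposition B.2.

Except with probability $2n^{-11}$, we have $\|Z\|_F\le n$ and $\sigma_{\min}(\Sigma)\ge n^{-13}$. For the latter bound, the least singular value is at least $r^{-1/2}$ times the least distance of a column from the span of the others.

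Define diagonal matrices by

$$N_0=\alpha\Sigma,\qquad N_{t+1}=N_t\big(I+h(I-N_t^2)\big).$$

Their entries increase and stay in $[0,1]$. Run (6) anew, with $V_0=\hat V$ and $S_t=S_t'=N_t^2$. Apply Proposition B.2 with $q=C_0T^3$ and $\epsilon=C\rho_0$. By (4), its final bound satisfies $\rho\le c/T$.

On the resulting event, $\tilde X_t=V_tN_t$ follows (2) exactly. The difference $Y_t=X_t-\tilde X_t$ starts at $Y_0=\alpha(I-\hat V\hat V^\top)Z$, so

$$\|Y_0\|_F\le\alpha n,\qquad \|\hat\Pi Y_0\|_F\le\alpha^4n.$$

*Step 3: the early phase.* Put $\theta_t=\alpha n(1+h)^t$, so that $\|\tilde X_t\|_F\le2\theta_t$. Let $t_1\le2L$ be the last time at which $\theta_t\le n^{-2}$. We claim that $\|Y_t\|_F\le4\alpha n$ for $t\le t_1$.

The map (2) is $X\mapsto(I+h\hat M)X-h\mathcal A^*\mathcal A(XX^\top)X$. If the claim holds before time $t$, the cubic terms of the two trajectories at time $s<t$ differ by at most $Chn^2\theta_s^2\,\alpha n$. For $j\le T$, the norm of $(I+h\hat M)^j$ is at most $2(1+h)^j$. On the range of $I-\hat\Pi$, it is at most $2$. Therefore

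$$\|Y_t\|_F\le2\alpha n+2(1+h)^t\alpha^4n+Cn^2\alpha n\sum_{s<t}h(1+h)^{t-s}\theta_s^2\le3\alpha n+Cn^2\theta_t^2\,\alpha n\le4\alpha n.$$

*Step 4: the remaining phase.* Since $\sum_{s<t_1}h\theta_s^2\le1/2$, every diagonal entry of $N_{t_1}$ is at least $\frac12n^{-14}\theta_{t_1}\ge n^{-17}$. An entry below $1/2$ grows by a factor of at least $1+3h/4$ per step. Above $1/2$, its distance from $1$ is multiplied by at most $1-3h/4$.

After $C\log n/h$ further steps, all entries exceed $1-1/n$, and $\tilde X_t$ satisfies (11). After another $\lceil100\log n/h\rceil$ steps, we reach a time $t_2\le T$ with $\operatorname{dist}(\tilde X_{t_2},X^*)\le n^{-11}$.

The bounds on $\Delta_t$ and $\mathcal G(V_t,V_t)$ show that the derivative of (2) at $\tilde X_t$ has norm at most $1+Ch$. While $\|Y_t\|_F\le n^{-2}$, the Taylor remainder is at most $Chn^2\|Y_t\|_F^2\le Ch\|Y_t\|_F$. Since $t_2-t_1\le C\log n/h$, we obtain $\|Y_t\|_F\le\alpha n^{C''}$ for $t\le t_2$, with $C''$ independent of $\alpha$. For $\alpha\le n^{-C''-11}$, this justifies the condition on $Y_t$ and gives $\operatorname{dist}(X_{t_2},X^*)\le n^{-10}$.

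The bound on $\mathcal G(U,U)$ comes from Step 1. The failure probabilities sum to less than $n^{-10}$. $\square$

## E Proof of Theorem 4.1

*Proof.* Use the form $\mathsf F$ with $2r$ columns. The flattenings $13|24$ and $14|23$ are direct sums of copies of $\frac n2\Psi$. This follows from the definition of $\Phi$ and the identity $\sum_SSBS=\frac12(\operatorname{tr}(B)I+B^\top)$, where $S$ ranges over an orthonormal basis of the symmetric matrices.

The flattening $12|34$ has norm $2r\|\mathcal E\|\le2rn^2/m$. A flattening with a single slot on one side has squared norm

$$2r\sup_{\|x\|_F=1}\sum_e\|\mathcal E(xe^\top)\|_F^2\le4r\big(\|\mathcal A\|^2\|\Phi(I)\|+n\big)\le Crn^3/m.$$

Here $e$ ranges over the standard basis of $\mathbb R^{n\times2r}$, and we used $\|\Phi(I)\|\le2n$.

By (F1), Lemma A.2 and the upper bound in Lemma A.1, all with $2r$ columns,

$$\hat\delta_{2r}\le\tfrac12\|\Psi(I)\|+\pi\|\mathcal G(g,g')\|_{L^2}\le C\log n\,\big(\gamma+\sqrt{nr/m}\big).$$

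Conversely, $\|\Psi(I)\|=2\|\mathbf E\mathcal G(g,g)\|\le2\hat\delta_{2r}$. With $r$ columns, Lemma A.1 gives $\|\Psi\|\le2\sigma\le2\hat\delta_{2r}$.

Finally, if $\|B\|\le1$ and $\|u\|=1$, then $|u^\top\mathcal A^*\mathcal A(B)u|\le\sqrt\mu\,\|\mathcal A\|\sqrt n$. Since $\|\mathcal A\|^2\le n^2/m$, the bound on $\beta_r$ follows. $\square$

## F Proof of Theorem 4.2

*Proof.* Take $T$, $S_t$ and $S_t'$ from Appendix C. Consider the compact convex set

$$\mathcal W=\{W:\ 0\preceq W\preceq I,\ \operatorname{tr}(I-W)\le T+1\}.$$

For $W\in\mathcal W$, run (6) from $U$ with the operator $W^{1/2}\mathcal A$, and put

$$c_t(W)=\mathcal A\big(\mathbf E[M^*-V_tS_t'V_t^\top]\big),\qquad 0\le t\le T.$$

These vectors are continuous in $W$ by dominated convergence. The set $\{W'\in\mathcal W:W'c_t(W)=0\text{ for all }t\}$ is convex and contains the orthogonal projector onto the complement of their span. This set-valued map has a closed graph. Kakutani's fixed-point theorem gives $W\in\mathcal W$ with $Wc_t(W)=0$ for all $t$. Set $P=W^{1/2}$.

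Write $I-W=\sum_i\omega_iw_iw_i^\top$ with orthonormal $w_i$. Passing to $P\mathcal A$ changes the supremum in Definition 3.1 by at most $\sum_i\omega_i\|\mathcal A^*(w_i)g\|_F^2$. This has $L^2$ norm at most $CTr\|\mathcal A\|^2/n$. The flattening $12|34$ and Lemma A.1 give $r\|\mathcal A\|^2/n\le\hat\delta_{2r}+r/n$. Hence

$$\hat\delta_{2r}(P\mathcal A)\le CT\big(\hat\delta_{2r}(\mathcal A)+r/n\big).$$

The proof in Appendix C now applies to $P\mathcal A$, by the last assertion of Proposition B.2. $\square$

## G Proofs of Corollaries 4.3 and 4.4

In each case we bound $\gamma$ and $\beta_r$. Theorem 4.1 then gives (4).

*Proof of Corollary 4.3(a).* Here $m=nd/2$, and

$$\frac2n\Phi(B)=\frac{n+1}{nd}\big[\operatorname{Diag}(\mathsf W\operatorname{diag}B)+\mathsf W\circ B^\top\big].$$

Thus $\gamma\le C(\lambda+1/d)$. The group $\mathfrak G$ contains all diagonal sign matrices, so a matrix $B$ commuting with it is diagonal. For such $B$ we have $\mathcal E(B)=-B$. Hence $\beta_r\le r/n$. $\square$

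*Proof of Corollary 4.3(b).* Let $\Pi_0$ project onto the symmetric matrices supported on the edges and the diagonal. Let $v_i$ be the indicator of the closed neighborhood of node $i$, and put $R_i=e_iv_i^\top+v_ie_i^\top$. Let $\Pi_1$ project onto the span of the $R_i$.

The matrices in (3) span the elements of the range of $\Pi_0$ that have zero row sums. In dimension $n-1$, whitening therefore gives

$$\mathcal A^*\mathcal A=\frac{n-1}d(\Pi_0-\Pi_1).$$

With $\mathsf D$ the degree matrix, the Gram matrix of the $R_i$ is $\mathsf G=2(\mathsf D+2I+\mathsf W)\succeq dI$.

Let $\Phi_0,\Phi_1$ be the maps $\Phi$ formed from orthonormal bases of the ranges of $\Pi_0,\Pi_1$. For a unit vector $u\perp\mathbf 1$,

$$u^\top\Phi_1(I)u\le\frac1d\sum_i\|R_iu\|^2\le\frac2d\Big(\|(\mathsf W+I)u\|^2+\|\mathsf D+I\|\Big)\le C(1+\lambda^2d).$$

By Cauchy–Schwarz, the same bound holds for the norm of $\Phi_1$ compressed to matrices on $\mathbf 1^\perp$. Also,

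$$\Phi_0(B)=\tfrac12\big[\operatorname{Diag}(\mathsf W\operatorname{diag}B)+\mathsf W\circ B^\top\big]+\operatorname{Diag}(\operatorname{diag}B).$$

Since $\frac2{n-1}\Phi=\frac2d(\Phi_0-\Phi_1)$, we again obtain $\gamma\le C(\lambda+1/d)$.

To bound the bias, take a symmetric $B$ with $\|B\|\le1$. A Schur multiplier has norm at most the largest Euclidean norm of its rows, so $\|\Pi_0B\|\le C\sqrt d$. Write $\Pi_1B=\sum_iy_iR_i$. Then $y+\mathsf Ty=w$, where $\mathsf T=(\mathsf D+2I)^{-1}\mathsf W$. Since $|\langle R_i,B\rangle|\le C\sqrt d$, we have $\|w\|_\infty\le C/\sqrt d$.

The matrix $\mathsf T$ is a contraction in $\ell_\infty$, so $\|\mathsf T^jy-(-1)^jy\|_\infty\le j\|w\|_\infty$. It is similar to a symmetric matrix through a diagonal matrix of condition number at most $2$. It has one eigenvalue $\tau\in[1/2,1]$, and the others have modulus at most $1/2$. For some $j\le C\log n$, we therefore have

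$$\|\mathsf T^{j+1}y-\tau\mathsf T^jy\|_\infty\le4\sqrt n\,2^{-j}\|y\|_\infty\le\tfrac12\|y\|_\infty.$$

Combining the two estimates gives $\|y\|_\infty\le(2j+1)\|w\|_\infty$. Consequently, $\|\Pi_1B\|\le Cd\|y\|_\infty\le C\sqrt d\log n$, and $\beta_r\le Cr\log n/\sqrt d$. $\square$

*Proof of Corollary 4.4.* The real Pauli matrices form an orthogonal basis of $\mathbb R^{n\times n}$. Each is symmetric or antisymmetric, and any two commute or anticommute. They therefore diagonalize $\Psi$, which gives $\Psi(I)=0$ and $\|\Psi\|\le2\lambda+1/n$.

They all belong to $\mathfrak G$, so only multiples of $I$ commute with $\mathfrak G$. Since $\mathcal A(I)=0$, we have $\beta_r=r/n$. $\square$
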